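# Data-Independent Bounds on the Total Reassignment of KPALM

Claude

*Autonomous unpublished manuscript*

## Goal and Outline

Bound the total amount of cluster membership that KPALM moves during a run, independently of the data and of the size of its steps.

**Outline**

- The question and earlier work.
- A reduction from $m$ data points to a space of fixed dimension.
- The squared Euclidean norm: a bound of order $m^{2(k-1)(n+1)+1}$ for $k$ clusters in $\mathbb R^n$.
- Arbitrary distance-like functions: a uniform bound with no smoothness, convexity or semi-algebraicity.
- Consequences and limits of the bounds, followed by the proofs.

## The Clustering Problem and the KPALM Algorithm

- We are given points $a^1,\dots,a^m\in\mathbb R^n$ and a number of clusters $1<k<m$.
- Centers belong to a set $X$, usually $\mathbb R^n$. Serving $a^i$ from $\zeta\in X$ costs $d(\zeta,a^i)\in\mathbb R$.
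- Let $\Delta$ be the unit simplex of $\mathbb R^k$ and $d^i(x):=(d(x^l,a^i))_{l=1}^k$. The task is to minimize

$$H(w,x):=\sum_{i=1}^m\langle w^i,d^i(x)\rangle,\qquad (w,x)\in\Delta^m\times X^k .$$

KPALM is due to Voldman (2016), working with Teboulle and Sabach, for $d(\zeta,a)=\|\zeta-a\|^2$. We state it for any $d$.

(1) Start from any $(w(0),x(0))\in\Delta^m\times X^k$.

(2) For $t=0,1,\dots$, pick parameters $\alpha_i(t)>0$ and set

$$w^i(t+1)=P_\Delta\Big(w^i(t)-\frac{d^i(x(t))}{\alpha_i(t)}\Big),\qquad x(t+1)\in\operatorname*{argmin}_{x\in X^k}H(w(t+1),x).$$

We assume that the last minimum is attained, as it is for the norm and the squared norm on $\mathbb R^n$. Any minimizer may be used. In particular, clusters may become empty, and their centers may then be placed anywhere.

Write $u(t):=w(t+1)-w(t)$, $\sigma_t:=H(w(t),x(t))$ and $\underline\alpha(t):=\min_i\alpha_i(t)$. Unmarked norms are Euclidean.

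**Assumption 1.** *There is $\kappa\ge1$ such that $\max_i\alpha_i(t)\le\kappa\,\underline\alpha(t)$ for all $t$.*

This compares parameters within one iteration only. Every schedule shared by all points has $\kappa=1$. Examples are the schedules proportional to $1/t$ and $2^{-t}$, which Voldman recommends but which his convergence theorem excludes.

## How Much Can KPALM Reassign?

The k-means algorithm never returns to a partition it has left. Hence it makes at most $k^m$ iterations, and in fact $m^{O(kn)}$, because it visits only Voronoi partitions (Inaba-Katoh-Imai (1994)). Neither bound depends on the positions of the points.

KPALM can take arbitrarily short steps, so we weight each iteration by the amount it changes.

**Definition 1.** The *total reassignment* of a run is $\mathcal R:=\sum_{t\ge0}\|u(t)\|$.

For k-means, $\mathcal R$ lies between $\sqrt2$ and $\sqrt{2m}$ times the number of partition changes.

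**Question.** Do the two data-independent bounds for k-means have counterparts for the total reassignment of KPALM?

Counting partitions does not answer this. The iterates range over a continuum, and they retain weight on centers that are no longer nearest. The closest earlier results are the following.

- Voldman (2016) proves convergence by the method of Bolte-Sabach-Teboulle (2014); see also Sabach-Teboulle-Voldman (2018). That method gives $\mathcal R<\infty$ with instance-dependent constants. It uses semi-algebraicity, two-sided bounds on $\alpha_i(t)$, and a positive lower bound on the cluster masses.
- The function $w\mapsto\min_xH(w,x)$ is concave (Selim-Ismail (1984)). Pokojovy-Jobe-Lacoste-Julien (2026) use this to obtain a rate for k-means in terms of the initial suboptimality. For projected subgradient steps on concave minimization problems, Felzenszwalb-Lee (2025) prove stationarity of accumulation points, with no length bound.
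- Gradient curves in semi-algebraic families have uniformly bounded length on bounded sets (Kurdyka (1998), D'Acunto-Kurdyka (2021)). The explicit bounds are exponential in the ambient dimension, which here is $km$.
- Length bounds independent of the objective are known for *convex* minimization, through self-contracted curves (Manselli-Pucci (1991), Daniilidis-David-Durand-Cartagena-Lemenant (2015), Gupta-Balakrishnan-Ramdas (2021)). They do not cover constrained concave minimization.

Theorems 3 and 5 below answer the question affirmatively.

## KPALM Analysis - Reduction to a Fixed Dimension

Assumption 1 is in force unless stated otherwise.

**Definition 2.** The function $d$ has *rank at most* $\rho\ge1$ if there are $\psi:X\to\mathbb R^\rho$, $b^i\in\mathbb R^\rho$ and $\nu_i\in\mathbb R$ such that

$$d(\zeta,a^i)=\langle\psi(\zeta),b^i\rangle+\nu_i\qquad\text{for all }\zeta\in X,\ 1\le i\le m.$$

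- The squared norm has rank at most $n+1$, with $\psi(\zeta)=(\|\zeta\|^2,-2\zeta)$ and $b^i=(1,a^i)$.
- Every Bregman distance on $\mathbb R^n$ also has rank at most $n+1$.
- Every $d$ has rank at most $m$: take the coordinate vectors as the $b^i$.

Subtracting $\nu_i$ from $d(\cdot,a^i)$ does not change the iterates, so we take $\nu_i=0$. Put $N:=(k-1)\rho$ and $\Psi(x):=(\psi(x^1),\dots,\psi(x^k))$. For $\xi\in\mathbb R^{k\rho}$ and $M\in\mathbb R^{k\rho\times N}$, define

$$\varphi_{\xi,M}(y):=\inf_{x\in X^k}\langle\Psi(x),\xi+My\rangle\in[-\infty,\infty),\qquad y\in\mathbb R^N .$$

This function is concave and upper semicontinuous (usc).

**Proposition 1 (Reduction to dimension $N$).** *The iteration indices split into at most $q:=(m^2k^3)^N$ classes. For each class there are a linear map $Y:\mathbb R^{km}\to\mathbb R^N$ and a function $\varphi=\varphi_{\xi,M}$ such that, with $y_t:=Yw(t+1)$, the following hold for every $t$ in the class.*

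(i) *$\|Yv\|\le\sqrt N\|v\|_1$ for all $v$. In particular, $\|y_t\|\le m\sqrt N$.*

(ii) *$\varphi(y_t)=\sigma_{t+1}\le\sigma_t$.*

(iii) *If $\varphi(y)\ge\sigma_t$, then $\|u(t)\|\le\kappa k\,\|y-y_t\|$.*

Thus a step in $\mathbb R^{km}$ is controlled by the gap between two nested convex sets in $\mathbb R^N$, with constants that do not involve the data.

## Total Reassignment with the Squared Norm Distance

The next estimate is a version of the known talweg argument (Kurdyka (1998), Bolte-Daniilidis-Ley-Mazet (2010)). We prove it in the form needed here.

**Proposition 2 (Semi-algebraic level sets).** *Let $\varphi_\omega:\mathbb R^N\to[-\infty,\infty)$, $\omega\in\mathbb R^s$, be concave usc functions such that $\{(\omega,r,y):\varphi_\omega(y)\ge r\}$ is semi-algebraic. Put*

$$K_\omega(r):=\{y:\|y\|\le1,\ \varphi_\omega(y)\ge r\}.$$

*There is a constant $C$ such that, for all $\omega$, all $r_0\ge\dots\ge r_T$ and all $y_j\in K_\omega(r_j)$, $0\le j\le T$,*

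$$\sum_{j=1}^T\operatorname{dist}\big(y_j,K_\omega(r_{j-1})\big)\le C .$$

**Theorem 3 (Polynomial total reassignment).** *Let $X=\mathbb R^n$ and $d(\zeta,a)=\|\zeta-a\|^2$. There is a constant $C(k,n)$ such that every run of KPALM, on any $m$ points and from any start, satisfies*

$$\mathcal R\le C(k,n)\,\kappa\,m^{2(k-1)(n+1)+1}.$$

## Total Reassignment with an Arbitrary Distance

For general $d$, we replace Proposition 2 by an inequality valid for every finite sequence of points. It follows from an auxiliary statement suited to induction on the dimension.

**Lemma 4.** *For every $N\ge0$ there is $p_N\ge0$ with the following property. Let $A_1,\dots,A_T$ be affine functions on $\mathbb R^N$ with gradients $y_1,\dots,y_T$. Let $v_1,\dots,v_T$ lie in the closed unit ball $\mathbb B$, and let $\delta_t\ge0$ and $\Omega\ge0$ satisfy*

(a) *$A_s(v_t)+\delta_t\le A_t(v_t)$ for all $s<t$,*

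(b) *$A_s(v_t)+\delta_t\le A_t(v_t)+\Omega$ for all $s,t$.*

*Then, with $L:=\sum_{t<T}\|y_{t+1}-y_t\|$,*

$$\sum_{t=1}^T\delta_t\le\eta L+\eta^{-p_N}\Omega\qquad\text{for all }\eta\in(0,\tfrac12].$$

**Proposition 3 (Growth of a convex hull).** *Let $y_0,\dots,y_T\in\mathbb R^N$ have diameter at most $D$. For all $\eta\in(0,\frac12]$,*

$$\sum_{t=1}^T\operatorname{dist}\big(y_t,\operatorname{Conv}\{y_0,\dots,y_{t-1}\}\big)\le\eta\sum_{t=1}^T\|y_t-y_{t-1}\|+\eta^{-p_N}D .$$

Because $\eta$ can be arbitrarily small, we can add this inequality over the classes of Proposition 1 and absorb the length terms.

**Theorem 5 (Uniform total reassignment).** *If $d$ has rank at most $\rho$, then every run of KPALM satisfies*

$$\mathcal R\le(\kappa m)^{P(k,\rho)},$$

*where the exponent depends only on $k$ and $\rho$. In particular:*

(i) *For Bregman distances, $\mathcal R$ is bounded by a polynomial in $\kappa m$ that depends only on $k$ and $n$.*

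(ii) *For arbitrary $X$ and $d$, $\mathcal R$ is bounded by a constant that depends only on $m$, $k$ and $\kappa$.*

Part (ii) includes the Euclidean norm, with no smoothing.

## Global Convergence without Semi-Algebraicity

**Corollary 6.** *For arbitrary $X$ and $d$, the assignments $w(t)$ converge to some $w^*$. For each $\tau>0$, the test $\|u(t)\|\le\tau$ fails in at most $\mathcal R/\tau$ iterations.*

*Suppose also that $X\subset\mathbb R^n$ is closed, each $d(\cdot,a^i)$ is continuous, $\{x(t)\}$ is bounded, and $\sum_t1/\underline\alpha(t)=\infty$. Then $\{x(t)\}$ has an accumulation point $x^*$ such that $x^*$ minimizes $H(w^*,\cdot)$ and $w^*$ minimizes $H(\cdot,x^*)$.*

Proposition 3 also applies outside clustering. On polytopes, it gives a length bound, and hence convergence of the whole sequence, for the method studied by Felzenszwalb-Lee (2025).

**Theorem 7 (Convex maximization over a polytope).** *Let $S\subset\mathbb R^N$ be a polytope with $F$ nonempty faces, counting $S$ itself, and let $f:\mathbb R^N\to\mathbb R$ be convex. Let $y_0\in S$ and $y_{t+1}=P_S(y_t+\lambda_tg_t)$, with $g_t\in\partial f(y_t)$ and arbitrary $\lambda_t>0$. Then*

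$$\sum_{t\ge0}\|y_{t+1}-y_t\|\le(2F)^{p_N+2}\operatorname{diam}S .$$

## Limits of the Bounds

- No bound is polynomial in $m$ and $k$ jointly. Vattani (2011) gives planar instances on which k-means makes $2^{\Omega(m)}$ iterations, without ties or empty clusters. Take a constant $\alpha$ below half the smallest gap between the nearest and second nearest squared distances in such a run. Then KPALM reproduces the run, so $\mathcal R\ge2^{\Omega(m)}$.
- We do not claim that the exponent in Theorem 3 is optimal. The exponent in Theorem 5 grows very quickly with $k\rho$.
- The proofs use the exact center update. They do not cover ε-KPALM, which takes a single gradient step in $x$.
- Assumption 1 cannot be dropped from Theorem 5, as the next result shows.

**Proposition 4 (Unbalanced parameters).** *For $m=4$ and $k=2$, the total reassignment is unbounded over all choices of $d\ge0$ and of positive parameters $\alpha_i(t)$.*

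## Reduction Proof (Proposition 1)

**Optimality conditions.** Fix $t$ and write $u=u(t)$. The projection step gives

$$\langle d^i(x(t))+\alpha_i(t)u^i,\ v-w^i(t+1)\rangle\ge0\qquad\text{for all }v\in\Delta. \tag{1}$$

Taking $v=w^i(t)$ and summing over $i$ yields

$$\underline\alpha(t)\|u\|^2\le\sigma_t-H(w(t+1),x(t)). \tag{2}$$

Together with the center update, this gives $\sigma_{t+1}\le\sigma_t$.

Let $\pi(i)$ be the smallest index $l$ minimizing $d(x^l(t),a^i)$. For a pair $e=(i,l)$, write $w_e=w^i_l$ and $c_e:=d(x^l(t),a^i)-d(x^{\pi(i)}(t),a^i)$. Put

$$E:=\{(i,l):l\ne\pi(i)\},\qquad E_t:=\{e\in E:w_e(t+1)>0\}.$$

For $e=(i,l)\in E_t$, choose $v$ in (1) by moving a little weight from $l$ to $\pi(i)$. This gives

$$0\le c_e\le\alpha_i(t)\big(u^i_{\pi(i)}-u^i_l\big)\le\sqrt2\,\alpha_i(t)\|u^i\|.$$

Each $i$ occurs in at most $k-1$ pairs, and $2(k-1)\le k^2$. Hence

$$\Big(\sum_{e\in E_t}c_e^2\Big)^{1/2}\le\kappa k\,\underline\alpha(t)\|u\|. \tag{3}$$

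**The classes.** Let $Bw:=(\sum_iw^i_lb^i)_{l=1}^k\in(\mathbb R^\rho)^k$, so that $H(w,x)=\langle\Psi(x),Bw\rangle$. For $e=(i,l)\in E$, let $b_e$ have $b^i$ in block $l$, $-b^i$ in block $\pi(i)$, and zero in the other blocks. These vectors lie in the $N$-dimensional space $Z$ of vectors whose blocks sum to zero. If $w^\pi$ is the hard assignment given by $\pi$, then

$$Bw=Bw^\pi+\sum_{e\in E}w_eb_e\quad(w\in\Delta^m),\qquad\langle\Psi(x(t)),b_e\rangle=c_e. \tag{4}$$

Choose $J\subset E_t$ so that $(b_j)_{j\in J}$ is a basis of $\operatorname{span}\{b_e:e\in E_t\}$ of largest volume. Take $J=\emptyset$ if the span is zero. This is the classical Auerbach choice, called a barycentric spanner by Awerbuch-Kleinberg (2008). By Cramer's rule, every $e\in E_t$ satisfies

$$b_e=\sum_{j\in J}\gamma_{ej}b_j\qquad\text{with all }|\gamma_{ej}|\le1. \tag{5}$$

Two iterations belong to the same class if they have the same pair $(\pi,J)$.

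**Counting the classes.** The map $\pi$ is determined by the signs of $s=m\binom k2$ fixed linear forms on $Z$, evaluated at the projection of $\Psi(x(t))$ onto $Z$.

Let $\Sigma(s,N)$ be the largest number of sign vectors of $s$ linear forms in dimension $N$. A new nonzero form splits a cell only if its kernel meets that cell, and then into at most three parts. Therefore

$$\Sigma(s,N)\le\Sigma(s-1,N)+2\Sigma(s-1,N-1).$$

Since $\Sigma(0,N)=\Sigma(s,0)=1$, induction gives $\Sigma(s,N)\le(2s+1)^N\le(mk^2)^N$. Given $\pi$, there are at most $(m(k-1)+1)^N\le(mk)^N$ choices of $J$. So there are at most $q$ classes.

**The coordinates.** Fix a class $(\pi,J)$. Let $\widehat E$ be the set of *all* $e\in E$ having a representation (5). This set and its coefficients $\gamma_{ej}$ depend only on $(\pi,J)$. Moreover, $J\subset E_t\subset\widehat E$ for every $t$ in the class.

Identify $J$ with a subset of the $N$ coordinates and define

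$$(Yw)_j:=\sum_{e\in\widehat E}\gamma_{ej}w_e\quad(j\in J),\qquad My:=\sum_{j\in J}y_jb_j,\qquad\xi:=Bw^\pi .$$

The other coordinates of $Yw$ are zero. Property (i) follows from $|\gamma_{ej}|\le1$ and $\|w(t+1)\|_1=m$.

For $t$ in the class, (4) and (5) give $\xi+My_t=Bw(t+1)$. Hence $\varphi(y_t)=\min_xH(w(t+1),x)=\sigma_{t+1}$, which proves (ii).

Finally, suppose $\varphi(y)\ge\sigma_t$. Then $\sigma_t\le\langle\Psi(x(t)),\xi+My\rangle$. By (2), (4) and (3),

$$\underline\alpha(t)\|u\|^2\le\langle\Psi(x(t)),M(y-y_t)\rangle=\sum_{j\in J}c_j(y-y_t)_j\le\kappa k\,\underline\alpha(t)\|u\|\,\|y-y_t\|.$$

This proves (iii). ∎

## Semi-Algebraic Level Sets Proof (Proposition 2)

We use the Tarski-Seidenberg theorem and two standard facts (van den Dries (1998), Chapters 3 and 6).

- A semi-algebraic family of nonempty sets has a semi-algebraic selection.
- In a semi-algebraic family of real functions on intervals, each function is monotone on the open pieces obtained by removing finitely many points. The number of points is bounded over the family.

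It suffices to consider $\omega$ for which $\bar r:=\max_{\mathbb B}\varphi_\omega$ is finite. We suppress $\omega$ in the notation. For $r\le\bar r$ and $\|\theta\|=1$, let

$$h(r,\theta):=\max_{y\in K(r)}\langle\theta,y\rangle\in[-1,1].$$

This function is concave and nonincreasing in $r$. It is continuous also at $\bar r$, since the compact sets $K(r)$ decrease to $K(\bar r)$. For $r<\bar r$, the negative of its right derivative is

$$\mu(r,\theta):=\inf_{r<r'\le\bar r}\frac{h(r,\theta)-h(r',\theta)}{r'-r}\in\Big[0,\frac2{\bar r-r}\Big].$$

Put $\mu(r):=\sup_\theta\mu(r,\theta)$. Then

$$\operatorname{dist}(y_j,K(r_{j-1}))\le\sup_\theta\big[h(r_j,\theta)-h(r_{j-1},\theta)\big]\le\int_{r_j}^{r_{j-1}}\mu(r)\,dr .$$

It remains to bound $\int_{-\infty}^{\bar r}\mu$ uniformly in $\omega$.

All the objects just defined are semi-algebraic jointly in $\omega$ and their other arguments. We can therefore select, semi-algebraically in $(\omega,r)$, a unit vector $\theta(r)$ and a point $z(r)\in K(r)$ with

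$$\mu(r,\theta(r))\ge\tfrac12\mu(r),\qquad\langle\theta(r),z(r)\rangle=h(r,\theta(r)).$$

For $r<r'<\bar r$,

$$\|z(r)-z(r')\|\ge h(r,\theta(r))-h(r',\theta(r))\ge\tfrac12(r'-r)\mu(r).$$

Each coordinate of $z$ takes values in $[-1,1]$ and has at most $\Lambda$ monotone pieces, with $\Lambda$ independent of $\omega$. So $z$ is differentiable almost everywhere, and

$$\int_{-\infty}^{\bar r}\mu\le2\int_{-\infty}^{\bar r}\|z'\|\le4N\Lambda .\qquad∎$$

## Squared Norm Bound Proof (Theorem 3)

Here $N=(k-1)(n+1)$, and $\Psi$ is a polynomial map depending only on $k$ and $n$. The condition $\varphi_{\xi,M}(y)\ge r$ says that $\langle\Psi(x),\xi+My\rangle\ge r$ for all $x$. It is therefore semi-algebraic in $(\xi,M,r,y)$. Proposition 2 applies with $\omega=(\xi,M)$, and its constant $C$ depends only on $k$ and $n$.

Let $t_0<t_1<\cdots$ form one class of Proposition 1. Put $R:=m\sqrt N$, $\omega:=(\xi,RM)$ and $r_j:=\sigma_{t_j+1}$. By (i) and (ii), $y_{t_j}/R\in K_\omega(r_j)$ and $r_{j-1}\ge\sigma_{t_j}\ge r_j$. By (iii),

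$$\|u(t_j)\|\le\kappa kR\,\operatorname{dist}\big(y_{t_j}/R,\ K_\omega(r_{j-1})\big)\qquad(j\ge1).$$

Also $\|u(t_0)\|\le\operatorname{diam}\Delta^m=\sqrt{2m}$. Summing over $j$ and over the classes gives

$$\mathcal R\le(m^2k^3)^N\big(\sqrt{2m}+C\kappa km\sqrt N\big)\le C(k,n)\,\kappa\,m^{2N+1}.\qquad∎$$

## Auxiliary Inequality Proof (Lemma 4)

We use an integrated maximum of affine functions as a potential, in the spirit of the mean width argument of Manselli-Pucci (1991). Treating flat stretches in a lower dimension is an idea also used in convex body chasing (Argue-Bubeck-Cohen-Gupta-Lee (2019)).

The proof is by induction on $N$. If $N=0$, the $A_t$ are constants. By (a), $\sum_t\delta_t\le\delta_1+A_T-A_1$, and this is at most $\Omega$ by (b). So $p_0=0$ works.

Let $N\ge1$, and put

$$\Gamma:=(\eta/2)^{-p_{N-1}},\qquad\beta:=\frac{\eta}{12\Gamma}\le\frac1{24}.$$

Call a set of indices *flat* if the corresponding $v_t$ all lie within distance $\beta$ of one affine hyperplane. Singletons are flat. Cut $\{1,\dots,T\}$, from left to right, into flat intervals $I$, each as long as possible.

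Let $I^+$ be $I$ together with the next index, if there is one. Then $I^+$ is not flat unless $I$ is the last interval. Let $\ell_I$ be the length of the polygonal path $(y_t)_{t\in I^+}$, and put

$$\Omega_I:=\max_{s,t\in I^+}\big[A_s(v_t)+\delta_t-A_t(v_t)\big].$$

Then $\sum_I\ell_I=L$ and $0\le\Omega_I\le\Omega$.

**Step 1: one flat interval.** Choose orthonormal coordinates in which, for $t\in I$,

$$v_t=(v_t',\,c+\beta_t),\qquad|\beta_t|\le\beta,\qquad y_t=(y_t',z_t).$$

Put $V_t:=\sum_{s\in I,\,s<t}|z_{s+1}-z_s|$. Define affine functions on $\mathbb R^{N-1}$, with gradients $y_t'$, by

$$\widetilde A_t(v'):=A_t(v',c)+\beta V_t .$$

For $s,t\in I$,

$$\widetilde A_s(v_t')-\widetilde A_t(v_t')=A_s(v_t)-A_t(v_t)+\big[\beta(V_s-V_t)-\beta_t(z_s-z_t)\big].$$

Since $|z_s-z_t|\le|V_s-V_t|$, the bracket is nonpositive when $s<t$, and it is always at most $2\beta\ell_I$. Hence (a) and (b) hold in dimension $N-1$, with $\Omega_I+2\beta\ell_I$ in place of $\Omega$. The induction hypothesis, applied with $\eta/2$, gives

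$$\sum_{t\in I}\delta_t\le\frac\eta2\ell_I+\Gamma(\Omega_I+2\beta\ell_I). \tag{6}$$

**Step 2: summing the $\Omega_I$.** Define convex functions

$$G_0:=\max_tA_t-\Omega,\qquad G_t:=\max\{G_{t-1},A_t\}.$$

They increase with $t$, and $G_T-G_0=\Omega$. By (a) and (b),

$$G_{t-1}(v_t)\le A_t(v_t)-\delta_t. \tag{7}$$

Suppose $I$ is not the last interval, and write $I^+=\{t_1,\dots,t_2\}$. Let $s,t\in I^+$ attain $\Omega_I$. The function $\chi:=A_s-G_{t_1-1}$ is concave, and $\chi\le G_{t_2}-G_{t_1-1}$. By (7),

$$\chi(v_j)\ge A_s(v_j)-A_j(v_j)+\delta_j\qquad(j\in I^+).$$

For $j=t$, this gives $\chi(v_t)\ge\Omega_I$. For every $j\in I^+$, it gives

$$\chi(v_j)\ge A_s(v_s)-A_j(v_s)+\langle y_s-y_j,\ v_j-v_s\rangle\ge-\Omega_I-2\ell_I .$$

Let $Q:=\operatorname{Conv}\{v_j:j\in I^+\}$ and $Q':=(1-\beta)v_t+\beta Q\subset\mathbb B$. By concavity,

$$\chi\ge(1-2\beta)\Omega_I-2\beta\ell_I\ge\tfrac12\Omega_I-2\beta\ell_I\qquad\text{on }Q'.$$

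Since $I^+$ is not flat, we can pick $N+1$ of its points successively, each after the first at distance greater than $\beta$ from the affine hull of those already picked. Thus $\operatorname{vol}Q\ge\beta^N/N!$ and $\operatorname{vol}Q'\ge\beta^{2N}/N!$. Averaging over $Q'$ yields

$$\Omega_I\le4\beta\ell_I+2\,N!\,\beta^{-2N}\int_{\mathbb B}(G_{t_2}-G_{t_1-1}).$$

Each index lies in at most two sets $I^+$, and $\operatorname{vol}\mathbb B\le2^N$. So these integrals sum to at most $2^{N+1}\Omega$. Using $\Omega_I\le\Omega$ for the last interval, we obtain

$$\sum_I\Omega_I\le4\beta L+\big(1+2^{N+2}N!\,\beta^{-2N}\big)\Omega. \tag{8}$$

**Step 3: conclusion.** By (6) and (8),

$$\sum_t\delta_t\le\Big(\frac\eta2+6\Gamma\beta\Big)L+\Gamma\big(1+2^{N+2}N!\,\beta^{-2N}\big)\Omega .$$

The coefficient of $L$ equals $\eta$. The coefficient of $\Omega$ is at most a constant times a power of $1/\eta$, both depending only on $N$. Since $1/\eta\ge2$, it is at most $\eta^{-p_N}$ for a suitable $p_N$. ∎

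## Convex Hull Growth Proof (Proposition 3)

Let $\delta_t$ be the $t$-th distance in the sum. Let $v_t$ be the unit vector pointing to $y_t$ from its projection onto $\operatorname{Conv}\{y_0,\dots,y_{t-1}\}$, with $v_t=0$ if $\delta_t=0$. Then

$$\langle v_t,y_s\rangle+\delta_t\le\langle v_t,y_t\rangle\qquad(0\le s<t).$$

This gives (a) for $A_t:=\langle\cdot,y_t\rangle$. For any $s$, we have $\langle v_t,y_s\rangle\le\langle v_t,y_0\rangle+D$, so (b) holds with $\Omega=D$. Lemma 4 gives the result. ∎

## Arbitrary Distance Bound Proof (Theorem 5)

Fix $T$ and put $\mathcal R_T:=\sum_{t\le T}\|u(t)\|$. Let $t_0<t_1<\cdots$ be the indices up to $T$ in one class of Proposition 1. By (i), the path $(y_{t_j})_j$ has diameter at most $2m\sqrt N$ and length at most $\sqrt{Nkm}\,\mathcal R_T$.

For $j\ge1$, property (ii) and concavity give $\varphi\ge\sigma_{t_j}$ on $\operatorname{Conv}\{y_{t_0},\dots,y_{t_{j-1}}\}$. Hence, by (iii),

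$$\|u(t_j)\|\le\kappa k\operatorname{dist}\big(y_{t_j},\operatorname{Conv}\{y_{t_0},\dots,y_{t_{j-1}}\}\big).$$

Apply Proposition 3, add $\|u(t_0)\|\le\sqrt{2m}$, and sum over the classes:

$$\mathcal R_T\le q\Big(\sqrt{2m}+\kappa k\eta\sqrt{Nkm}\,\mathcal R_T+2\kappa km\sqrt N\,\eta^{-p_N}\Big).$$

The choice $\eta:=(2q\kappa k\sqrt{Nkm})^{-1}$ gives

$$\mathcal R_T\le2q\Big(\sqrt{2m}+2\kappa km\sqrt N\,\big(2q\kappa k\sqrt{Nkm}\big)^{p_N}\Big).$$

Since $q=(m^2k^3)^N$ and $\kappa m\ge2$, the right side is at most $(\kappa m)^{P(k,\rho)}$ for a suitable exponent. Now let $T\to\infty$. Parts (i) and (ii) are the cases $\rho=n+1$ and $\rho=m$. ∎

## Global Convergence Proofs (Corollary 6 and Theorem 7)

**Corollary 6.** The first two claims follow from $\mathcal R<\infty$.

Under the additional hypotheses, $\mathcal R<\infty$ and $\sum_t1/\underline\alpha(t)=\infty$ imply $\liminf_t\underline\alpha(t)\|u(t)\|=0$. So, along a subsequence, $\alpha_i(t)u^i(t)\to0$ for all $i$ and $x(t)\to x^*$.

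Passing to the limit in (1) shows that $w^*$ minimizes $H(\cdot,x^*)$. Passing to the limit in $H(w(t),x(t))\le H(w(t),x)$, valid for $t\ge1$ and $x\in X^k$, shows that $x^*$ minimizes $H(w^*,\cdot)$. ∎

**Theorem 7.** Write $u=y_{t+1}-y_t$. The vector $\lambda_tg_t-u$ is normal to $S$ at $y_{t+1}$. Hence $\lambda_t\langle g_t,u\rangle\ge\|u\|^2$, and $f(y_t)$ is nondecreasing.

Classify $t$ by the face containing $y_{t+1}$ in its relative interior. Let $z$ be a convex combination of points $y_{s+1}$ with $s<t$ in the same class. Then $f(z)\le f(y_t)$, so $\langle g_t,y_t-z\rangle\ge0$. Since $z$ lies in that face, $\langle\lambda_tg_t-u,\ y_{t+1}-z\rangle=0$. Therefore

$$\langle u,y_{t+1}-z\rangle=\lambda_t\langle g_t,u\rangle+\lambda_t\langle g_t,y_t-z\rangle\ge\|u\|^2,$$

and so $\|u\|\le\|y_{t+1}-z\|$.

Let $L$ be the length of a finite initial part of the run, and put $D=\operatorname{diam}S$. The first step of each class has length at most $D$. Applying Proposition 3 to each class gives

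$$L\le F\big(D+\eta L+\eta^{-p_N}D\big).$$

With $\eta=1/(2F)$, we obtain $L\le2F\big(1+(2F)^{p_N}\big)D\le(2F)^{p_N+2}D$. ∎

## Unbalanced Parameters Proof (Proposition 4)

Fix $\lambda\in(1,2)$. Choose $s\in(1/\lambda,1)$, and then $\theta\in(0,1)$ with $1-\theta s>\theta+s$. Let $U$ be the counterclockwise rotation of $\mathbb R^2$ through a right angle, and put $g_j:=U^j(1,\theta)$. Take $X=\{0,1,2,3,\ast\}$ with the following costs.

| Center | $a^1$ | $a^2$ | $a^3$ | $a^4$ |
|---|---|---|---|---|
| $j$ | $1-g_{j,1}$ | $1-g_{j,2}$ | $1+\frac12(g_{j,1}+g_{j,2})$ | $7$ |
| $\ast$ | $1$ | $1$ | $7$ | $0$ |

Assign $a^3$ fully to cluster 1 and $a^4$ fully to cluster 2. Put $y:=(w^1_1-\frac12,\ w^2_1-\frac12)$.

The optimal center of cluster 2 is $\ast$. For cluster 1, center $j$ costs $w_1^1+w_1^2+1-\langle g_j,y\rangle\le4$, so its optimal centers are the maximizers of $\langle g_j,y\rangle$.

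With centers $(j,\ast)$, the points $a^3$ and $a^4$ stay in place. For $i=1,2$, the coordinate $y_i$ changes by $g_{j,i}/(2\alpha_i)$, provided it remains in $[-\frac12,\frac12]$. Thus suitable parameters produce any step within this square whose coordinates have the same strict signs as those of $g_j$.

Start from $y(0)=\frac14(1,-s)$ with optimal centers. The unique maximizer is $j=0$, and both coordinates of

$$\lambda Uy(0)-y(0)=\tfrac14(\lambda s-1,\ \lambda+s)$$

are positive. By rotational symmetry, we can realize $y(t)=\lambda^tU^ty(0)$ for as long as $\lambda^t\le2$. Each of these steps has length at least $\frac14$. Hence $\mathcal R\ge\frac14\lfloor\log2/\log\lambda\rfloor$, which tends to infinity as $\lambda\downarrow1$. ∎
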